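# On the Complexity of Branch-and-Bound Proofs with a Fixed Number of Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of variable disjunction branch-and-bound trees for bounded, infeasible mixed-integer linear programs with a fixed number $d$ of general integer variables. The number of continuous variables is not fixed, and all data are encoded in binary. Such programs can be solved in polynomial time. For $d=2$, we compute the size of a smallest tree in polynomial time. We do the same for the tree of any polynomial-time rule that branches on fractional variables, if ties among LP optima are broken lexicographically. For $d=3$, the first task is #P-hard, and the second is PSPACE-hard for every rule that branches on fractional variables. For $d=4$, approximating the tree size of most-infeasible branching within $2^{L^\delta}$ is PSPACE-hard for some $\delta>0$, where $L$ is the input length. Finally, for $d=6$, deciding whether a tree of at most a given size exists is PSPACE-complete.

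**Keywords:** mixed-integer program · branch-and-bound proof · fixed dimension · polynomial space.

## 1 Introduction

The running time of branch-and-bound is governed by the size of its tree. One would therefore like to know this size in advance, both for a given branching rule and for the best possible one. For binary programs, Gläser and Pfetsch [10, 11] proved that the size of a smallest tree and the size of the most-infeasible branching tree are #P-hard to compute. They also showed hardness of approximation within exponential factors, improving on Hendel et al. [12]. They observed that the size of the most-infeasible tree lies in #P, and they asked where between #P and PSPACE the smallest tree belongs.

These reductions need a growing number of integer variables. In this paper we determine how few suffice once general integer and continuous variables are admitted. With a fixed number $d$ of integer variables, the program itself is solvable in polynomial time by Lenstra's algorithm [14]. Variable branching may still take exponentially many steps, as the equation $y=x+\frac12$ on a long interval shows, but in that example the steps are easy to count. As in [10], we consider pure branch-and-bound on infeasible programs, which models a proof of optimality after an objective cut has been added.

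In Section 3 we show that counting is easy for $d=2$ (Theorem 5). There is a formula for the size of a smallest tree. With lexicographic tie-breaking among LP optima, a rule that branches on fractional variables has no choice below the root, and its tree size follows from a similar formula.

In Section 4 we show that for $d=3$ the tree size is PSPACE-hard for *every* rule that branches on fractional variables (Theorem 9). Each LP optimum in our instances has exactly one fractional integer variable, so all rules and all node orders produce the same tree. In particular, the #P upper bound for binary programs does not extend to three general integer variables, unless $\mathrm{P}^{\#\mathrm P}=\mathrm{PSPACE}$. In Section 5, a fourth integer variable makes even rough approximation PSPACE-hard for most-infeasible branching (Theorem 11).

Section 6 treats smallest trees. Their size is #P-hard for $d=3$ (Theorem 12) and PSPACE-complete for $d=6$ (Theorem 13). Thus three is the exact threshold for hardness of both problems. Theorem 13 also answers the mixed-integer version of the question from [10]. It makes no claim about binary programs.

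We know of no earlier hardness result on tree sizes for fixed $d$. Le Bodic and Nemhauser [13] prove hardness in an abstract model of branching, and Bordeaux et al. [6] do so for integer bound propagation, both with a growing number of variables. Nguyen and Pak [15] prove hardness in fixed dimension for a different problem, namely counting projections of integer points. Theorem 9 is analogous to the PSPACE-completeness of predicting simplex paths [1, 9], where the pivot rule is fixed and the dimension grows.

Exponentially large ranges are necessary for our hardness results. With fixed $d$ and polynomial ranges there are only polynomially many subproblems, and dynamic programming as in [7] runs in polynomial time.

## 2 Preliminaries

### 2.1 Mixed-Integer Programs and Branch-and-Bound Proofs

An instance $I$ is a program

$$\min\{c^\top(x,\xi) : (x,\xi)\in P,\ x\in\mathbb Z^d\},$$

where $P$ is a rational polytope given by inequalities and $\xi$ is a vector of continuous variables. Let $K\subseteq\mathbb R^d$ be the projection of $P$ onto $x$. We always assume $K\cap\mathbb Z^d=\emptyset$. Hardness for $d$ implies hardness for $d+1$, by adding a variable fixed to zero.

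A *slab* is a set $\{x: k<x_i<k+1\}$ with $k\in\mathbb Z$. *Branching* on it creates a left child with $x_i\le k$ and a right child with $x_i\ge k+1$. The *region* of a node is the part of $K$ that satisfies its bounds, and the node is *infeasible* if its region is empty. A *proof* is a finite tree of branchings whose leaves are exactly its infeasible nodes. Its *size* is its number of nodes, which is $2t+1$ if it has $t$ inner nodes. We write $\mathcal T(I)$ for the smallest size of a proof.

No point of $K$ can be followed from the root down to a leaf. Hence:

$$\text{every point of } K \text{ lies in a slab on which the proof branches.}\tag{1}$$

We will apply (1) to segments of the form

$$\{(\alpha,\ \alpha+k+\tfrac12): a\le\alpha\le b\},\qquad a,b,k\in\mathbb Z,\ a\le b.\tag{2}$$

Each of the $2(b-a)+1$ points with $\alpha\in\frac12\mathbb Z$ has exactly one fractional coordinate, and so lies in exactly one slab. These *slabs of the segment* are distinct. Branching on them in order of increasing $\alpha$ refutes the segment, since every left child and the last right child are infeasible.

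An *LP-based rule* $R$ selects, at each feasible node, an integer variable that is fractional in the LP optimum, and branches on the slab containing its value. It may use any information, including the history of the search. We write $\mathcal T_R(I)$ for the size of its tree. *Most-infeasible branching* selects a variable farthest from an integer, and its tree size is $\mathcal M(I)$.

Ties among LP optima are broken by minimizing $x_1,\dots,x_d$ lexicographically. In the instances of Sections 4 and 5, all optima of a node agree in the integer variables, so this convention plays no role there. A rule is *memoryless* if its choice is a polynomial-time function of the instance and the current bounds.

**Lemma 1.** *Given $I$ and $S$ in binary, deciding $\mathcal T(I)\le S$ is in PSPACE. The same holds for $\mathcal T_R(I)\le S$ if $R$ is memoryless.*

*Proof.* Enclose $K$ in a box with integer corners of polynomial encoding length. Only slabs meeting the current box need to be considered, so each node is described by a sub-box.

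For $\mathcal T$, guess a proof in depth-first order, keeping a node counter and a stack of pending boxes. If the smaller subtree is always visited first, the stack holds at most $1+\log_2 S$ boxes. Savitch's theorem [3] removes the nondeterminism.

For $\mathcal T_R$, the boxes of two siblings are disjoint proper subsets of their parent's box, so distinct nodes have distinct boxes. To test whether a box occurs, start at the root and repeatedly pass to the child containing it. Counting the boxes that occur takes polynomial space. □

### 2.2 Circuits Inside Linear Programs

We use the following standard fact.

**Lemma 2.** *Given a rational polytope $P$ and objectives $c_1,\dots,c_k$, one can compute in polynomial time an integer $M_0\ge1$ with the following property. For every $M\ge M_0$ and every nonempty $P'$ obtained from $P$ by adding integer bounds on variables, the minimizers of $\sum_i M^{k-i}c_i$ over $P'$ are the lexicographic minimizers of $(c_1,\dots,c_k)$.*

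*Proof.* Bounds outside the range of $P$ are redundant or make $P'$ empty. So the vertices of all $P'$ have polynomially bounded encoding length [16, Section 10.2]. Any nonzero difference between the values of $c_i$ at two vertices therefore has absolute value between $2^{-\ell}$ and $2^{\ell}$, for a polynomially bounded $\ell$. For $M\ge2^{2\ell+2}$, both criteria order the vertices in the same way. Both sets of minimizers are faces, so they coincide. □

The next lemma lets a linear program apply a Boolean circuit to an integer. It combines the usual linear description of gates (cf. [8]) with repeated folding, which Ben-Tal and Nemirovski [5] used for the circle and Yarotsky [17] for the parabola.

**Lemma 3.** *Given a circuit computing $\gamma:\{0,\dots,2^m-1\}\to\mathbb Z_{\ge0}$ in binary, one can construct in polynomial time a polytope $G_\gamma$ with coordinates $(s,q,h,\dots)$ such that:*

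1. *Its projection onto $s$ is $[0,2^m-1]$, and all its points satisfy $q\ge s^2$ and $h\ge0$.*
2. *For each integer $s$ in this range, exactly one point has $q=s^2$, and this point has $h=\gamma(s)$.*

*Proof.* Introduce variables $r_0,\dots,r_m$ and $\beta_0,\dots,\beta_{m-1}\in[0,1]$, subject to $r_0=0$, $r_m=2s+1-2^m$, and

$$1-\beta_j\le r_j+2^j-r_{j+1},\qquad \beta_j\le r_j+2^j+r_{j+1}\qquad(0\le j<m),$$

$$4q=\sum_{j=0}^{m-1}\big(2^{j+1}r_j+4^j\big)+4(2^m-1)s-(2^m-1)^2 .$$

The inequalities give $|r_{j+1}|\le r_j+2^j$. By induction $|r_j|\le 2^j-1$, and hence $0\le s\le2^m-1$. Expanding the squares shows

$$4(q-s^2)=\sum_{j=0}^{m-1}\big((r_j+2^j)^2-r_{j+1}^2\big)\ \ge\ 0,$$

with equality if and only if $r_j=|r_{j+1}|-2^j$ for all $j$.

Let $s$ be an integer in the range, so that $r_m$ is odd. This recursion then yields odd numbers $r_j$ with $|r_j|<2^j$ for $j\ge1$, and it ends with $r_0=0$. The inequalities are satisfied exactly when $\beta_j=1$ for $r_{j+1}>0$ and $\beta_j=0$ for $r_{j+1}<0$.

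Since $r_{j+1}=(2\beta_j-1)(r_j+2^j)$, a polynomial-size circuit of NOR gates computes $s$, and then $\gamma(s)$, from $\beta$. For each gate $g$ with inputs $g',g''$ add

$$0\le g\le 1-g',\qquad g\le1-g'',\qquad g\ge1-g'-g''.$$

These constraints force the correct value whenever the inputs are binary. Let $h$ be the sum of the output gates, weighted by powers of two. This proves Part 2. By convexity, the projection onto $s$ is the whole interval. □

Let $\Phi_{\gamma,M}(s)$ be the minimum of $Mq+h$ over the points of $G_\gamma$ with first coordinate $s$. This function is convex and nonnegative. A constraint $t\ge\Phi_{\gamma,M}(s)$ can be written with polynomially many continuous variables and inequalities. By Lemma 2, there is a polynomial-time computable $M_0$ such that for all $M\ge M_0$,

$$\Phi_{\gamma,M}(s)=Ms^2+\gamma(s)\qquad\text{for all } s\in\{0,\dots,2^m-1\}.\tag{3}$$

Below, $m$ is always chosen large enough to cover the arguments that occur, and $\gamma$ is zero wherever it is not specified.

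### 2.3 Quantified Formulas and Grid Walks

Deciding whether $\psi=Q_1a_1\cdots Q_na_n\,\varphi(a_1,\dots,a_n)$ is true, where $Q_k\in\{\exists,\forall\}$, is PSPACE-complete [3]. Evaluating formulas by paths in a grid goes back to [2, 4]. We prove the succinct version that we need.

Let $N=2^n$, and identify the numbers $0,\dots,N-1$ with assignments, reading $a_1$ as the most significant bit. Place an *arrow* at each $(i,j)\in\{0,\dots,N-1\}^2$:

- If $i=j$, it points right if $\varphi(i)$ is true, and up otherwise.
- If $i\ne j$ and they first differ in bit $k$, it points right if $Q_k=\exists$, and up if $Q_k=\forall$.

At all other points of $\mathbb Z_{\ge0}^2$ the arrow points up. The *walk* starts at $(0,0)$ and follows the arrows in unit steps.

**Lemma 4.** *The walk leaves $\{0,\dots,N-1\}^2$ by a step to the right if and only if $\psi$ is true.*

*Proof.* For a bit string $\pi$, consider the square of all $(i,j)$ in which both $i$ and $j$ have prefix $\pi$. We show that a walk starting in its lower left corner leaves it to the right exactly if $\psi$ is true after substituting $\pi$. For $|\pi|=n$ this is the definition.

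Otherwise, the lower left and upper right quarters are the squares of $\pi0$ and $\pi1$. Suppose the next quantifier is $\exists$, so that all arrows in the other two quarters point right. If the walk leaves the square of $\pi0$ to the right, it continues to the right until it leaves the square of $\pi$. If it leaves upwards, it is carried to the lower left corner of the square of $\pi1$, which then decides the exit. By induction, this computes the disjunction. The case $\forall$ is symmetric. □

## 3 Two Integer Variables

**Theorem 5.** *For $d=2$, $\mathcal T$ can be computed in polynomial time. So can $\mathcal T_R$, for every LP-based rule $R$ whose choice at the root is computable in polynomial time.*

We call the slabs of $x_1$ *columns* and those of $x_2$ *rows*. A *chord* is a nonempty intersection of $K$ with a grid line $x_i=k$, where $k\in\mathbb Z$. Chords contain no integer points, so each vertical chord lies in one row and each horizontal chord in one column.

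A slab is *necessary* if it contains a chord, and $\nu(K)$ is the number of necessary slabs. A slab is *bridged* if both of its boundary lines carry chords and these two chords lie in a common slab. A *cross* is a unit cell of the grid whose four edges all meet $K$, and $\chi(K)$ is the number of crosses. Brackets $[\cdot]$ denote indicator values.

**Lemma 6.** *If branching on a slab $S$ splits $K$ into $K'$ and $K''$, then*

$$\nu(K')+\nu(K'')=\nu(K)-[S\text{ is necessary}]+[S\text{ is bridged}].$$

*Proof.* Let $S$ be a column. Each chord of $K$ lies entirely in $K'$, in $K''$ or in $S$. So the necessary columns other than $S$ are divided between $K'$ and $K''$.

Each necessary row is necessary for at least one part. By convexity, it is necessary for both exactly if it contains the chords on both boundary lines of $S$. There is one such row if $S$ is bridged, and none otherwise. □

**Lemma 7.** *We have $\chi(K)\le1$, and $\nu(K)$ and $\chi(K)$ can be computed in polynomial time.*

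*Proof.* Assume $K\neq\emptyset$. By linear programming, find a segment $\sigma_i\subseteq K$ joining a minimizer and a maximizer of $x_i$, for $i=1,2$.

The segment $\sigma_1$ meets every vertical chord. The necessary rows are thus the rows in which $\sigma_1$ meets vertical grid lines. Suppose it meets at least two such lines, as otherwise the count is immediate. If its slope has absolute value at least one, these rows are distinct. Otherwise, they are all the rows from the first to the last. Columns are counted in the same way.

In a cross, $\sigma_1$ passes from the left edge to the right edge and $\sigma_2$ from the bottom edge to the top edge, both avoiding the corners. So they are not collinear, and their only common point lies inside the cross. This leaves one candidate cell, which can be tested by linear programming. □

**Lemma 8.** *If $\nu(K)\ge1$, a smallest proof has exactly $\nu(K)+\chi(K)$ inner nodes.*

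*Proof.* By (1), a proof branches on every necessary slab. If there is a cross, pick a point of $K$ on each of its four edges, and consider the last node whose region contains all four. This node branches on the row or the column of the cross, say the column. The points on the left and right edges then lie in different children, and each requires a branching on the row. This proves the lower bound.

For the upper bound, use induction on $\nu+\chi$. After branching on a necessary slab, each nonempty part again has a chord. If there is a cross, branch on its column. This column is necessary and bridged, and neither part has a cross, so Lemma 6 completes the step.

If there is no cross, it suffices by Lemma 6 to find a necessary slab that is not bridged. Take any necessary slab, say a row $S_1$, and suppose it is bridged. Its two boundary chords lie in a necessary column $S_2$, so $K$ meets $S_1\cap S_2$. As $S_1$ also contains a vertical chord, convexity shows that it contains the chord on one boundary line of $S_2$. If $S_2$ were bridged, $S_1$ would contain the other boundary chord too, and $S_1\cap S_2$ would be the interior of a cross. Hence $S_2$ is not bridged. □

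*Proof (of Theorem 5).* If $K$ is empty, both sizes are 1. If $K$ is nonempty and has no chord, it lies in an open cell and both sizes are 3. Otherwise Lemmas 7 and 8 give $\mathcal T$.

Now consider a feasible node of the tree of $R$ other than the root. Its LP optimum satisfies the newest bound with equality, since otherwise a small move towards the parent's optimum would improve it lexicographically. So the optimum lies on a chord, and $R$ must branch on the necessary slab containing this chord.

We claim that this slab is not bridged if the node has depth at least two. By symmetry, let the newest bound be $x_2\ge r$, and let the optimum $o$ have $o_2=r$ and $k<o_1<k+1$. The parent's optimum $p$ has $r-1<p_2<r$. Since the parent is not the root, $p_1$ is an integer, say $p_1\le k$. The segment from $p$ to $o$ meets the line $x_1=k$ below height $r$. Thus the entire chord of $K$ on that line lies below height $r$, and the node's region misses the line. This proves the claim.

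By Lemma 6 and induction, the subtree at a node of depth two with region $K'$ has exactly $\nu(K')$ inner nodes. We perform the branchings at depths zero and one explicitly and apply Lemma 7 to the at most four resulting regions. □

## 4 PSPACE-Hardness for Every LP-Based Rule

**Theorem 9.** *Let $d=3$. For every LP-based rule $R$, deciding $\mathcal T_R(I)\le S$ is PSPACE-hard. For memoryless rules it is PSPACE-complete.*

The lower bounds on two variables $x,y$ will store the position of the walk. A third variable $z$ takes a different value at each position, which allows the objective to look up the arrow there. The tree cuts a rectangle into its integer points, and the cost of doing so does not depend on the order of the cuts. However, the rectangle overhangs its top row by $\frac12$, and the number of pieces into which this overhang is cut reveals where the walk ends.

Let $\psi$ and $N$ be as in Section 2.3, let $H\ge N$ be an integer, and put $B=4N+4$. For $0\le i\le N$ and $0\le j<H$, define

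$$\gamma(4i+Bj+1)=\begin{cases}8i+1&\text{if the arrow at }(i,j)\text{ points right or } i=N,\\ 8i&\text{otherwise.}\end{cases}$$

These arguments are distinct, and a circuit for $\gamma$ can be built in time polynomial in the length of $\psi$ and in $\log H$. Let $\bar p$ be an upper bound for $N+h$ on $G_\gamma$. Consider the program $(W)$:

$$0\le x\le N,\qquad 0\le y\le H-\tfrac12,\tag{Wa}$$
$$z=4x+By+\tfrac12,\tag{Wb}$$
$$(z,q,h,\dots)\in G_\gamma,\qquad -p\le x-\tfrac h8\le p\le\bar p,\tag{Wc}$$
$$x,y,z\in\mathbb Z.$$

The objective minimizes $(z,q,p)$ lexicographically, and Lemma 2 turns it into a single linear function. The program is infeasible by (Wb). The constraints (Wc) impose no further restriction on $(x,y,z)$.

The bounds of a node, together with (Wa), confine $(x,y)$ to a rectangle. Suppose that this rectangle is nonempty with lower left corner $(i,j)$, and that no upper bound on $z$ has been added. The node has *type 0* if its lower bound on $z$ is absent or at most $4i+Bj$. It has *type 1* if this bound equals $4i+Bj+1$. The root has type 0.

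**Lemma 10.** *The following statements hold.*

1. *At a node of type 0, every LP optimum has $(x,y,z)=(i,j,4i+Bj+\frac12)$.*
2. *A node of type 1 is infeasible if its rectangle is a point. Otherwise, every LP optimum has $z=4i+Bj+1$ and $p=|x-\gamma(z)/8|$, and $(x,y)$ is one of*
$$(i+\tfrac18,\ j)\qquad\text{and}\qquad(i,\ j+\tfrac1{2B}).$$
*If both points lie in the rectangle, the optimum is the one in the direction of the arrow at $(i,j)$.*

*Proof.* The lower left corner is the only minimizer of $z$ on the rectangle. This gives Part 1 and the first claim of Part 2.

Each side of the rectangle has length zero or at least $\frac12$. So if the rectangle is not a point, it contains at least one of the two displayed points. At a node of type 1, the minimum of $z$ is then $4i+Bj+1$. It is attained exactly on the segment between the two points if both lie in the rectangle, and only at the available point otherwise.

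As this value of $z$ is an integer, minimizing $q$ forces $h=\gamma(z)$ by Lemma 3. Minimizing $p$ then moves $x$ as close to $\gamma(z)/8$ as possible. If both points are available, then $i<N$, and $\gamma(z)/8$ is the $x$-coordinate of the point indicated by the arrow. □

*Proof (of Theorem 9).* Take $H=N$. By Lemma 10, the following branchings are forced.

- At a node of type 0, only $z$ is fractional. The left child is infeasible, and the right child has type 1 with the same rectangle.
- At a feasible node of type 1, exactly one of $x,y$ is fractional. The left child has type 1 and keeps the first column or the first row of the rectangle. The right child has type 0 and keeps the remaining columns or rows.

The second item has one exception. When we branch on $N-1<y<N$, the right child is infeasible. We call this branching a *trim*. By induction, the two items describe the whole tree, which is therefore independent of $R$ and of the node order.

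*Claim 1.* Suppose the rectangle of a node contains $k$ integer points and its subtree contains $\tau$ trims. Then the subtree has $2k-1+\tau$ inner nodes for type 0, and $2k-2+\tau$ for type 1.

*Proof of claim.* Use induction from the leaves. A node of type 1 whose rectangle is a point is a leaf. A node of type 0 adds one to the count of its right child. A trim adds one inner node and loses no integer point. Any other branching at a node of type 1 splits $k=k_1+k_2$ and $\tau=\tau_1+\tau_2$, giving

$$1+(2k_1-2+\tau_1)+(2k_2-1+\tau_2)=2k-2+\tau.\qquad ■$$

Let $e$ be the column in which the walk reaches height $N$. By Lemma 4, $e=N$ if $\psi$ is true, and $e<N$ otherwise.

*Claim 2.* The tree contains exactly $e+1$ trims.

*Proof of claim.* Call a feasible node *tall* if its rectangle reaches height $N-\frac12$. The root is tall. A tall node has two tall children if it branches on $x$, none if it is a trim, and one in all other cases. Only tall nodes are trims or have tall children. Hence the number of trims is one more than the number of tall nodes that branch on $x$.

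The tall nodes with more than one column form a path from the root. Their rectangles are $[i,N]\times[j,N-\frac12]$, and by Lemma 10 their corners follow the walk. They branch on $x$ once for each step of the walk to the right, that is, $e$ times. ■

The root rectangle has $N(N+1)$ integer points, so the two claims give

$$\mathcal T_R(W)=4N(N+1)+2e+1.$$

This is at most $4N^2+6N-1$ exactly if $\psi$ is false. As PSPACE is closed under complement, hardness follows. Membership for memoryless rules is Lemma 1. □

## 5 Hardness of Approximation

In Section 4 the answer is hidden in a lower-order term. With one more integer variable, it determines the order of magnitude. An *approximation within $\alpha$* of a number $t$ is a number in $[t/\alpha,\alpha t]$.

**Theorem 11.** *There is $\delta>0$ such that, for $d=4$, approximating $\mathcal M(I)$ within $2^{L^\delta}$ is PSPACE-hard, where $L$ is the encoding length of $I$. This holds for every way of breaking ties between variables.*

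*Proof.* Let $\ell\ge2$ be the length of $\psi$, so that $N\le2^\ell$. Take $(W)$ with $H=2^{3\ell+4}$, and put $\eta=1/(4B)$. Add an integer variable $w$ and a continuous variable $p'\ge0$, subject to

$$\eta\le w\le\eta+\tfrac14,\qquad 2p=w-\eta+p'.$$

Minimize $(z,q,p,p')$ lexicographically.

Every LP solution of $(W)$ extends to the new variables, so Lemma 10 remains valid at nodes without a bound on $w$. Every optimum has $w=\eta+\min\{2p,\frac14\}$. Branching on $w$ produces two infeasible children. Most-infeasible branching now acts as follows, without ties.

- At a node of type 0, it selects $z$, because $w<\frac12$.
- At a node of type 1 with $p=0$, it selects the fractional one of $x,y$, because $\eta<\frac1{2B}$.
- At a node of type 1 with $p=\frac18$, it selects $w$, because $\frac18<w<\frac12$.

Starting at the root and always taking the right child, the corners follow the walk. As long as $i<N$, the nodes of type 1 on this path have $p=0$. The left child of such a node has the other point of Lemma 10 as its optimum. It therefore has $p=\frac18$ and is closed by one branching on $w$. So each step of the walk accounts for three inner nodes.

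If $\psi$ is true, the walk reaches column $N$ within $2N-1$ steps. There the node of type 1 has $x=N$ and $p=\frac18$, and the path ends. The tree has at most $6N-1$ inner nodes, so $\mathcal M<12N$.

If $\psi$ is false, the walk stays in columns below $N$ and passes through all $H$ rows, so $\mathcal M\ge H$.

Since $H/(12N)>2^{2\ell}$, an approximation within $2^\ell$ decides $\psi$. Finally, $L\le\ell^{c}$ for a constant $c$, and we take $\delta=1/c$. □

## 6 Hardness of Computing Smallest Proofs

A smallest proof need not follow the LP optimum, so the circuit must now shape the set $K$ itself. Our lower bounds exhibit many points of $K$ that require different branchings, in the spirit of the hiding-set arguments in [11].

### 6.1 #P-Hardness with Three Integer Variables

**Theorem 12.** *Computing $\mathcal T$ is #P-hard for $d=3$.*

*Proof.* Let $\varphi$ be a formula with $n\ge1$ variables, and let $N=2^n$. Apply Lemma 3 with $m=n$ to the function $\gamma(i)=[\varphi(i)\text{ is true}]$. Choose an integer $M$ for which $\Phi=\Phi_{\gamma,M}$ satisfies (3), and put $C=MN^2$. By convexity, $0\le\Phi\le C$ on $[0,N-1]$. Consider

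$$0\le x\le N-1,\qquad \Phi(x)\le y-2Cx\le C,\qquad z=x+y+\tfrac12,\qquad x,y,z\in\mathbb Z.$$

For each $i\in\{0,\dots,N-1\}$, the section of $K$ at $x=i$ is a segment of the form (2) with $2(C-\Phi(i))+1$ slabs. Different sections have no slab in common, because their ranges of $y$ are disjoint and increase with $i$. By (1), every proof branches on all of these slabs.

For $0\le i\le N-2$, the point of $K$ with $x=i+\frac12$ and $y=2Cx+C$ has integral $y$ and $z$. So every proof also branches on the $N-1$ slabs $i<x<i+1$.

Conversely, branching on these $N-1$ slabs in order isolates the sections, and each section is refuted by its own slabs. A smallest proof therefore has exactly

$$N-1+\sum_{i=0}^{N-1}\big(2(C-Mi^2)+1\big)-2\cdot\#\mathrm{SAT}(\varphi)$$

inner nodes. The sum has a closed form, so $\mathcal T$ yields the number of satisfying assignments in polynomial time. □

### 6.2 PSPACE-Completeness with Six Integer Variables

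**Theorem 13.** *For every fixed $d\ge6$, deciding $\mathcal T(I)\le S$ is PSPACE-complete.*

Above each point of a square grid we place the product of two segments. A proof has to refute one of the two. The work on the first segment can be shared along a column, and the work on the second along a row. This makes a smallest proof essentially a cheapest monotone path through the grid, with the segment lengths as costs.

Convexity forces these lengths to be concave functions of the position, and their curvature is much larger than the information we want to encode. We therefore choose the concave parts so that they telescope along every path.

Let $\psi$ and $N$ be as in Section 2.3. In this subsection put

$$B=N+1,\qquad \omega=2N+2,\qquad s(x,y)=1+x+By.$$

The map $s$ is injective on the grid $\{0,\dots,N\}^2$. For $(i,j)$ in this grid, set

$$\gamma_1(s(i,j))=\omega\,[\text{the arrow at }(i,j)\text{ points right}],\qquad \gamma_2(s(i,j))=\omega-\gamma_1(s(i,j)).$$

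Choose an integer $M$ large enough for (3) to apply to both functions. Let $\Lambda(s)=M\sum_{t=0}^{s-1}t^2$ for integers $s\ge0$, and define

$$F_1(s)=\Phi_{\gamma_1,M}(s),\qquad F_2(s)=\Phi_{\gamma_2,MB}(s)+MB(B-1)s+\Lambda(B).$$

By (3), at integer arguments we have

$$F_1(s)=\Lambda(s+1)-\Lambda(s)+\gamma_1(s),\qquad F_2(s)=\Lambda(s+B)-\Lambda(s)+\gamma_2(s).\tag{4}$$

Both functions are convex and satisfy $F_k(0)\le F_k(1)$. Hence they are nondecreasing for real $s\ge1$.

With $A=\Lambda((N+2)^2)+\omega(2N+2)$ and $D=A(2N+1)+1$, let

$$f(x,y)=A(2N+1-2y)-F_1(s(x,y)),\qquad g(x,y)=A(2N+1-2x)-F_2(s(x,y)).$$

On $[0,N]^2$, the function $f$ is nonincreasing in $y$ and $g$ is nonincreasing in $x$. At grid points we have $0\le F_k(s(i,j))\le A$, so $f$ and $g$ take values in $\{0,\dots,D-1\}$ there. Consider the program $(V)$:

$$0\le x\le N,\qquad 0\le y\le N,\tag{Va}$$
$$0\le u-Dx\le f(x,y),\qquad u'=u+\tfrac12,\tag{Vb}$$
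$$0\le v-Dy\le g(x,y),\qquad v'=v+\tfrac12,\tag{Vc}$$
$$x,y,u,u',v,v'\in\mathbb Z.$$

It is bounded and infeasible. By Section 2.2, it can be written as a mixed-integer linear program in polynomial time.

A *route* starts at $(0,0)$, takes unit steps right or up, and ends as soon as it leaves $\{0,\dots,N\}^2$. It has at most $2N+1$ steps. A step from $(i,j)$ costs $f(i,j)$ if it goes right and $g(i,j)$ if it goes up. Let $c^*$ be the minimum cost of a route, and let $t^*$ be the number of inner nodes of a smallest proof of $(V)$.

**Lemma 14.** $2c^*\le t^*\le2c^*+4N+2$.

*Proof.* The section of $K$ at $(x,y)=(i,j)$ is the product of two segments of the form (2), one in $(u,u')$ and one in $(v,v')$. Let $\mathcal U_{ij}$ and $\mathcal V_{ij}$ be their sets of slabs. These have $2f(i,j)+1$ and $2g(i,j)+1$ elements. By the choice of $D$, sets $\mathcal U_{ij}$ with different $i$ are disjoint, and so are sets $\mathcal V_{ij}$ with different $j$.

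Every proof branches on all slabs in $\mathcal U_{ij}$ or on all slabs in $\mathcal V_{ij}$. Otherwise, take an unused slab from each set, and combine the two corresponding half-integral points of the segments with $(x,y)=(i,j)$. The resulting point of $K$ lies in these two slabs only, contradicting (1).

Given a proof, form a route by going right from $(i,j)$ if the proof uses all of $\mathcal U_{ij}$, and up otherwise. Charge $\mathcal U_{ij}$ to a step right and $\mathcal V_{ij}$ to a step up. Different steps right have different $i$, and different steps up have different $j$. So the charged sets are pairwise disjoint, and the proof uses all their slabs. This gives $t^*\ge2c^*$.

Conversely, follow a cheapest route while maintaining a node with $x\ge i$ and $y\ge j$. For a step right, branch on $i<x<i+1$. The left child has $x=i$ and $y\ge j$. By monotonicity of $f$, its region satisfies $Di\le u\le Di+f(i,j)$, so the slabs in $\mathcal U_{ij}$ refute it. Continue with the right child. Steps up are symmetric.

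When the route ends, the current node violates (Va). Each step has used at most twice its cost plus two inner nodes. Deleting any branchings at infeasible nodes leaves a proof with at most $2c^*+2(2N+1)$ inner nodes. □

**Lemma 15.** *One can compute in polynomial time an integer $\kappa$ such that $c^*=\kappa$ if $\psi$ is true, and $c^*\ge\kappa+\omega$ otherwise.*

*Proof.* Define the potential

$$\Pi(i,j)=A\big((2N+1)(i+j)-2ij\big)-\Lambda(s(i,j)),$$

so that $\Pi(0,0)=0$. By (4), the cost of a step is the increase of $\Pi$, reduced by $\omega$ if the step follows the arrow.

A route ends at $(N+1,k)$ or at $(k,N+1)$, for some $0\le k\le N$. Its cost is therefore

$$A\big((2N+1)(N+1)-k\big)-\rho,$$

where $\rho$ is the value of $\Lambda\circ s$ at the endpoint, plus $\omega$ times the number of steps that follow arrows. At the endpoint we have $s\le(N+2)^2$, so $0\le\rho<A$. Hence every cheapest route has $k=N$, which means that it passes through $(N,N)$.

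Let $\lambda\le2N$ be the largest number of arrows followed by a monotone path from $(0,0)$ to $(N,N)$. Then

$$c^*=\Pi(N,N)-\omega\lambda+\min\{f(N,N),\,g(N,N)\}.$$

Let $\kappa$ be the value of this expression for $\lambda=2N$. It can be computed from (4) and the closed form of $\Lambda$.

We have $\lambda=2N$ exactly if the walk itself passes through $(N,N)$. All arrows outside $\{0,\dots,N-1\}^2$ point up, so this happens exactly if the walk leaves that square to the right. By Lemma 4, this is equivalent to the truth of $\psi$. □

*Proof (of Theorem 13).* Combine Lemmas 14 and 15. If $\psi$ is true, then $t^*\le2\kappa+4N+2$. If $\psi$ is false, then $t^*\ge2\kappa+2\omega=2\kappa+4N+4$. Since $\mathcal T(V)=2t^*+1$, the formula is true if and only if $\mathcal T(V)\le4\kappa+8N+5$. Membership is Lemma 1. □

## 7 Outlook

We leave three questions open. For $d\in\{3,4,5\}$, our results place $\mathcal T$ only between #P and PSPACE. Next, our reductions use a growing number of continuous variables, so they do not cover pure integer programs in fixed dimension $d\ge3$. Finally, Theorems 12 and 13 rely on lower-order terms of the tree size. They do not exclude a polynomial-time constant-factor approximation of $\mathcal T$ for each fixed $d$, whereas Theorem 11 excludes one for most-infeasible branching with $d\ge4$, unless $\mathrm P=\mathrm{PSPACE}$.
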